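# On the identification of many edge disconnections from a single agent in almost every unweighted directed consensus network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simultaneous edge disconnections can be identified in a consensus network from exact measurements of one agent. We prove that, for all but an exponentially small fraction of the unweighted digraphs on $N$ nodes, any single agent identifies every set of at most $cN/\log N$ disconnected edges, where $c>0$ is a small absolute constant. The nominal graph is known. The state is unknown and may be any non-consensus state. A window of $2N-1$ samples of the faulty network suffices, and no shorter window does. The number of edges is optimal up to a factor $O(\log N)$: in almost every digraph, even the full state fails to identify some sets of $(1/2+o(1))N$ edges. The results extend to identical single-input single-output agents of any order, given by a minimal realization. The main step is to show that a random Laplacian and a fixed perturbation of a few of its rows, integer and nonzero modulo 2, share a nontrivial eigenvalue with exponentially small probability.

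## I. Introduction

A directed consensus network that loses some links usually keeps converging, but to a different value. The loss must therefore be recognized from the transient, and often only a few agents can be monitored. How many agents are needed, and how many broken links can they locate?

Battistelli and Tesi [1] characterized when two topologies can produce the same measurements. Parlangeli and Valcher [12] adapted this theory to consensus networks, where the natural requirement is that a fault be visible from every state other than a consensus state. They showed that one disconnected edge can be identified from $p$ agents if the healthy and faulty networks are observable and discernible, and if different faults have no nontrivial eigenvalue in common [12, Proposition 11]. Fattore and Valcher [5] have recently characterized discernibility from the full state, modulo synchronization, for general topology changes and homogeneous agents.

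These criteria can be tested on a given network, but they do not say which networks pass the test. They are most delicate when all weights equal one, since there is no parameter to perturb. Indeed, the unweighted example of [12] has an undetectable edge. Graph-theoretic conditions are available in [13], [14], [19]. They guarantee that a fault is revealed by some initial state, or by a generic one, and [19] treats the weights as free parameters.

Typical unweighted networks have been studied from a different viewpoint. Controllability of random adjacency matrices is proved in [11] for graphs and in [8] for digraphs, and eigenvalue gaps of random undirected Laplacians are bounded in [3]. Each of these results concerns one matrix. Identifying $k$ disconnections requires separating the spectra of up to $N^{2k}$ matrices built from the same random graph. To our knowledge, this has not been done even for $k=1$.

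This paper shows that, in almost every unweighted digraph, the hypotheses of [12] hold with $p=1$, wherever the sensor is placed. Moreover, they hold simultaneously for all sets of up to $cN/\log N$ edges. We also show that measuring every agent cannot raise this number beyond $(1/2+o(1))N$. The same two scales appear in the study of the resilience of the rank of a random matrix [6].

The proof is arithmetic. A common eigenvalue of two integer matrices gives a common factor of their characteristic polynomials. We exclude factors of large degree by reduction modulo 2, and factors of small degree by reduction modulo a high power of 2. Several ingredients have precedents:

- Splitting factors by degree and using exact uniformity modulo small primes are ideas from [2], [4].
- Comparison with uniform matrices over finite rings, through first moments and character sums, follows [17], [9]. Related recent work includes [15] and [18]; the latter also randomizes a fixed vector by conjugation.
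- Stopping at the first scale where a vector becomes structured, and counting such vectors by choosing them at random, is in the spirit of [7], [16].

The two steps specific to this paper are a doubling argument, which carries the comparison up to exponentially large moduli, and a count of pairs of subgroups that are invariant under two dependent matrices. None of the cited random matrix theorems is used in the proofs.

Section II states the problem and the main results. Section III passes from spectra to identification. Sections IV and V prove the random matrix estimate. Section VI proves the main theorem and the upper bound. A counting lemma is proved in the Appendix.

**Notation.** We write $[k,n]=\{k,\dots,n\}$. Logarithms are in base 2. The canonical vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. A square matrix $M$ has spectrum $\sigma(M)$ and characteristic polynomial $\chi_M(z)=\det(zI-M)$. For $\theta\in\mathbb R/\mathbb Z$, $\|\theta\|$ is the distance from $\theta$ to $0$. Over any commutative ring,
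$$\chi_{M+\mathbf x\mathbf b^\top}(z)=\chi_M(z)-\mathbf b^\top\operatorname{adj}(zI-M)\,\mathbf x. \tag{1}$$

## II. Problem setup and main results

Let $\mathcal G$ be a digraph without loops, with nodes $[1,N]$ and edge set $\mathcal E$. Set $a_{ij}=1$ if $(j,i)\in\mathcal E$, and $a_{ij}=0$ otherwise. For a set $F$ of ordered pairs of distinct nodes, define
$$\mathcal L=\sum_{i\ne j}a_{ij}\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top,\qquad 
\mathcal L_F=\mathcal L-\sum_{(j,i)\in F}\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top .$$
A *fault set* is a subset $F\subseteq\mathcal E$. In this case $\mathcal L_F$ is the Laplacian of the graph obtained by disconnecting the edges in $F$. The empty set is allowed, so identification includes detection.

The agents obey
$$\mathbf x_i(t+1)=\Phi\mathbf x_i(t)+\Gamma v_i(t),\qquad y_i(t)=H\mathbf x_i(t),$$
where $(\Phi,\Gamma,H)$ is a minimal single-input single-output realization of order $\nu\geq1$. Under the fault set $F$ the consensus protocol is $\mathbf v=-\kappa\mathcal L_F\mathbf y$, with $\kappa>0$. Hence
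$$\mathbf x(t+1)=A_F\mathbf x(t),\qquad A_F=I_N\otimes\Phi-\kappa\mathcal L_F\otimes\Gamma H. \tag{2}$$
A state is *synchronized* if $\mathbf x_1=\dots=\mathbf x_N$. The choice $\Phi=\Gamma=H=1$ gives the model $A_F=I_N-\kappa\mathcal L_F$ of [10], [12], whose synchronized states are the consensus states.

**Definition 1.** Two distinct fault sets are *discernible from a set $\mathcal S$ of agents* if trajectories of the two corresponding systems (2), with possibly different initial states, can have the same outputs $y_i$, $i\in\mathcal S$, only when both initial states are synchronized. They are discernible *in $\tau$ steps* if agreement of the first $\tau$ samples already forces this conclusion. We let $k^*(\mathcal G,\mathcal S)$ be the largest $k\le|\mathcal E|$ such that all distinct fault sets of size at most $k$ are pairwise discernible from $\mathcal S$.

**Assumption 1.** The graph is uniformly distributed over the $2^{N(N-1)}$ digraphs on $[1,N]$. Equivalently, the $a_{ij}$ are independent fair bits.

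Throughout the paper we use the constants
$$\varepsilon=10^{-5},\qquad \gamma=10^{-6},\qquad c=10^{-7}.$$
They have not been optimized, and the results are asymptotic.

**Theorem 1.** *Let Assumption 1 hold and let $N$ be sufficiently large. With probability at least $1-2^{-cN}$, the following statements hold for every agent $s$ and all distinct fault sets $F,F'$ of size at most $cN/\log N$:*

*i) the graph remains strongly connected after the disconnection of $F$;*

*ii) $\sigma(\mathcal L_F)\cap\sigma(\mathcal L_{F'})=\{0\}$;*

*iii) the pair $(\mathcal L_F,\mathbf e_s^\top)$ is observable;*

*iv) for every minimal $(\Phi,\Gamma,H)$ as above and every $\kappa>0$, the sets $F$ and $F'$ are discernible from $\{s\}$ in $(2N-1)\nu$ steps, and not in fewer.*

To prove this, we first remove the consensus direction. Let $C$ be an integer $N\times N$ matrix with $C\mathbf 1=0$, and let $s$ be a node. In the coordinates $u_i=x_i-x_s$, $i\neq s$, the matrix $C$ acts as
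$$C^{(s)}=[\,C_{ij}-C_{sj}\,]_{i,j\ne s},\qquad\text{and}\qquad\chi_C(z)=z\,\chi_{C^{(s)}}(z).$$
Put $m=N-1$ and relabel the nodes so that $s=m+1$. Conditionally on row $s$ of $\mathcal L$, the matrix $\mathcal L_F^{(s)}$ has the form
$$M=B+\sum_{i=1}^m\ \sum_{j\in[1,m+1]\setminus\{i\}}a_{ij}\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top,\qquad \mathbf e_{m+1}:=0, \tag{3}$$
where $B\in\mathbb Z^{m\times m}$ is fixed and the $a_{ij}$ are independent fair bits.

**Theorem 2.** *There is $m_0$ such that the following holds for all $m\ge m_0$ and all $B,\Delta\in\mathbb Z^{m\times m}$. If $\Delta$ has at most $\gamma m$ nonzero rows and at least one odd entry, then the matrix (3) satisfies*
$$\mathbb P\big(\sigma(M)\cap\sigma(M+\Delta)\neq\emptyset\big)\le 2^{-\gamma m}.$$

**Remark 3.** No bound on the size of the entries of $B$ or $\Delta$ is needed. The exponential order cannot be improved. Indeed, take $B=0$ and $\Delta=\mathbf e_1\mathbf e_1^\top$. With probability $2^{1-m}$ we have $a_{im}=0$ for all $i<m$, and then $M$ and $M+\Delta$ have the eigenvector $\mathbf e_m$ with the same eigenvalue.

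## III. From disjoint spectra to identification

This section is deterministic. Its argument is the standard one that also underlies [1], [12].

**Proposition 4.** *Let $N\ge2$, and let $F,F'$ be fault sets that leave the graph strongly connected. Suppose that $\sigma(\mathcal L_F)\cap\sigma(\mathcal L_{F'})=\{0\}$, and that $(\mathcal L_F,\mathbf e_s^\top)$ and $(\mathcal L_{F'},\mathbf e_s^\top)$ are observable. Then both systems (2) are observable from $y_s$. Moreover, $F$ and $F'$ are discernible from $\{s\}$ in $(2N-1)\nu$ steps, and not in fewer.*

*Proof.* Put $q(z)=\chi_\Phi(z)$ and $n(z)=H\operatorname{adj}(zI-\Phi)\Gamma$. By minimality, these polynomials are coprime.

Let $A_F\mathbf x=z\mathbf x$ with $\mathbf x\ne0$, and let $\mathbf y$ be the corresponding output vector. Observability of $(\Phi,H)$ gives $\mathbf y\ne0$, and the agents' equations give
$$q(z)\mathbf y=-\kappa n(z)\mathcal L_F\mathbf y.$$
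Coprimality forces $n(z)\neq0$. Hence $\mathbf y$ is an eigenvector of $\mathcal L_F$, and so $y_s\ne0$. By the PBH test, (2) is observable from $y_s$. The same holds for $F'$.

Triangularizing $\mathcal L_F$ gives
$$\chi_{A_F}=\prod_{\lambda}(q+\kappa\lambda n),$$
where $\lambda$ runs over the eigenvalues of $\mathcal L_F$ with multiplicity. Factors belonging to different values of $\lambda$ are coprime, and $0$ is a simple eigenvalue by strong connectivity. Thus $\chi_{A_F}$ and $\chi_{A_{F'}}$ have greatest common divisor $q$, and their least common multiple has degree $(2N-1)\nu$.

The difference of the two outputs satisfies the linear recurrence given by this least common multiple. If it vanishes for $(2N-1)\nu$ steps, it vanishes identically. The common output then satisfies the recurrence given by $q$, so it equals $H\Phi^t\xi$ for some $\xi$. In both networks this is the output of the state $\mathbf 1\otimes\xi$. By observability, both initial states equal $\mathbf 1\otimes\xi$.

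With one sample fewer, the pairs of initial states giving equal samples form a space of dimension at least $\nu+1$. One of these pairs is therefore not of the form $(\mathbf 1\otimes\xi,\mathbf 1\otimes\xi)$. Its two states cannot both be synchronized, because distinct synchronized states give different outputs within $\nu$ steps. ∎

### A. How to identify the disconnected edges

Suppose that the conclusions of Theorem 1 hold and that at most $k\le cN/\log N$ edges have failed. For each candidate fault set $F$, write $\chi_{A_F}(z)=\sum_j p_{F,j}z^j$ and form the residual
$$r_F(t)=\sum_{j=0}^{N\nu}p_{F,j}\,y_s(t+j).$$
By observability, the outputs of the network with fault set $F$ are exactly the sequences for which $r_F$ vanishes.

Consider any window of $(2N-1)\nu$ samples during which the topology is constant, and whose initial state is not synchronized. Exactly one candidate has zero residual throughout this window, and it is the true fault set. Neither the fault times nor earlier measurements are needed. There are at most $N^{2k}$ candidates, so the number of arithmetic operations is polynomial for fixed $k$.

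## IV. Common factors of large degree

In this section and the next, $M$ and $\Delta$ are as in Theorem 2. We take $m$ sufficiently large, independently of $B$ and $\Delta$. The minimal polynomial of a common eigenvalue is a monic irreducible element of $\mathbb Z[z]$ that divides both $\chi_M$ and $\chi_{M+\Delta}$. We first suppose that its degree is large.

**Proposition 5.** *The probability that $\chi_M$ and $\chi_{M+\Delta}$ have a common monic factor in $\mathbb Z[z]$ of degree at least $\varepsilon m$ is at most $2^{-3\gamma m}$.*

*Proof.* Such a factor keeps its degree modulo 2, so we work over $\mathbb F_2$. For each $i$, the $m$ vectors $\mathbf e_i-\mathbf e_j$ in (3) form a basis. Hence $M$ is uniform in $\mathbb F_2^{m\times m}$.

Choose a nonzero row $\mathbf b^\top=\mathbf e_h^\top\Delta$, and put
$$Z=\{\mathbf w:\Delta\mathbf w=0,\ w_h=0\},\qquad \dim Z\ge m-\gamma m-1 .$$
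For $\mathbf w\in Z$, the matrix $Q=I+\mathbf w\mathbf e_h^\top$ satisfies $Q^2=I$ and $Q\Delta Q=\Delta+\mathbf w\mathbf b^\top$. Since $QMQ$ is again uniform, the pair $(\chi_M,\chi_{M+\Delta})$ has the same law as
$$(\chi_M,\ \chi_{M+\Delta+\mathbf w\mathbf b^\top}),$$
where $\mathbf w$ is uniform in $Z$ and independent of $M$.

Fix $M$, and let $u$ be the dimension of the unobservable subspace of $(M+\Delta,\mathbf b^\top)$. By (1), the second polynomial is an affine function of $\mathbf w$, and the kernel of its linear part is this subspace. Each value therefore has probability at most $2^{u+\gamma m+1-m}$.

Let $\tau_m$ be the largest number of monic divisors of a polynomial of degree $m$ over $\mathbb F_2$. At most $\tau_m2^{m-\varepsilon m}$ monic polynomials of degree $m$ share with $\chi_M$ a factor of degree at least $\varepsilon m$. The conditional probability of our event is thus at most
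$$\tau_m\,2^{u+1+(\gamma-\varepsilon)m}. \tag{4}$$

There are at most $2\sqrt m$ irreducible polynomials of degree at most $\frac12\log m$. A polynomial of degree $m$ has at most $2m/\log m$ other irreducible factors, counted with multiplicity. Hence
$$\tau_m\le(m+1)^{2\sqrt m}\,2^{2m/\log m}=2^{o(m)}.$$

To bound $u$, reveal the rows $\mathbf b^\top(M+\Delta)^i$, $i=0,1,\dots$, in order. As long as the first $j$ rows are independent, the next is uniform, and it lies in their span with probability $2^{j-m}$. Consequently $\mathbb P(u\ge\varepsilon m/2)\le2^{1-\varepsilon m/2}$. Combining this with (4) gives the bound
$$2^{(\gamma-\varepsilon/2)m+o(m)}=2^{-4\gamma m+o(m)}. \qquad ∎$$

## V. Common factors of small degree

Reduction modulo 2 cannot exclude factors of small degree, since coincidences of small degree are not rare over $\mathbb F_2$. For a factor of degree $d$ we work instead modulo $2^T$, with $dT$ proportional to $m$. The matrix $M$ is far from uniform modulo $2^T$. We show that its restrictions to the relevant subgroups nevertheless behave as if it were.

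### A. Comparison with a uniform matrix

Let $R_t=\mathbb Z/2^t\mathbb Z$ and $\mathbb T_t=(2^{-t}\mathbb Z/\mathbb Z)^m$. The groups $\mathbb T_0\subset\mathbb T_1\subset\cdots$ are nested, and $\mathbb T_t$ is a free $R_t$-module of rank $m$ on which integer matrices act. Every homomorphism from a subgroup of a finite $R_t$-module to $R_t$ extends to the whole module, since characters of finite abelian groups extend. In particular, a subgroup of $\mathbb T_t$ isomorphic to $R_t^d$ is a direct summand.

For $\mathbf u\in\mathbb T_t$ put $u_{m+1}=0$.

**Definition 2.** A vector $\mathbf u$ is *spread* if, for every $i\in[1,m]$, at least $m/4$ indices $j\in[1,m+1]$ satisfy $\|u_i-u_j\|\ge1/4$. A subgroup is *spread* if all its nonzero elements are spread.

We need two facts.

**(S1)** A vector with fewer than $m/4$ nonzero entries is not spread. To see this, choose $i$ with $u_i=0$.

**(S2)** Among the vectors of any given order $2^r\ge2$, the fraction that is not spread is at most $2me^{-m/8}$. Indeed, let $\mathbf u$ be uniform in $\mathbb T_r$ and fix $i$. The $m$ differences $u_i-u_j$, $j\neq i$, are independent and uniform, and each has norm at least $1/4$ with probability at least $1/2$. Hoeffding's inequality and a union bound over $i$ give failure probability at most $me^{-m/8}$. At least half of the elements of $\mathbb T_r$ have order exactly $2^r$.

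The next lemma makes its assumption on $2U$ and draws its conclusion about $U$. This is what lets us pass from one power of 2 to the next.

**Lemma 6.** *Let $U\subseteq\mathbb T_t$ be a subgroup such that $|U|\le2^{m/50}$ and $2U$ is spread. Let $X$ be uniform in $R_t^{m\times m}$. Any event determined by the restriction $M|_U$ has at most twice the probability of the same event for $X|_U$.*

*Proof.* Row $i$ of $M$ defines a character $\mathbf u\mapsto(M\mathbf u)_i$ of $U$. By Fourier inversion and (3), it equals any given character with probability at most
$$\frac1{|U|}\sum_{\mathbf u\in U}\ \prod_{j\in[1,m+1]\setminus\{i\}}|\cos\pi(u_i-u_j)| .$$
The term $\mathbf u=0$ equals $1$.

If $\mathbf u$ has order 2, both $0$ and $1/2$ occur among $u_1,\dots,u_{m+1}$. Some difference $u_i-u_j$ then equals $1/2$, and the term vanishes.

For any other $\mathbf u$, the vector $2\mathbf u$ is spread. Hence $\|u_i-u_j\|\ge1/8$ for at least $m/4$ indices $j$, and the term is at most $\cos(\pi/8)^{m/4}\le2^{-m/40}$.

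The rows are independent, so each value of $M|_U$ has probability at most
$$|U|^{-m}(1+2^{-m/200})^m\le2|U|^{-m}.$$
The restriction $X|_U$ is uniform on the $|U|^m$ homomorphisms from $U$ to $\mathbb T_t$. ∎

### B. Counting invariant subgroups

Fix an integer $1\le d\le\varepsilon m$ and set
$$T=\Big\lfloor\frac m{100d}\Big\rfloor,\qquad K=2^{dT/3},\qquad \Theta=4^{2d+1}(T+1)^d .$$
Then $m/200\le dT\le m/100$ and $T+1\le m/d$. It follows that
$$K\ge2^{m/600},\qquad \Theta\le4(16m/d)^d\le4(16/\varepsilon)^{\varepsilon m}\le4\cdot2^{m/2400}. \tag{5}$$

A *pair of level $t$* is a pair $(V,V')$ of subgroups of $\mathbb T_t$, both isomorphic to $R_t^d$. A matrix $X$ *fits* the pair if
$$XV\subseteq V,\qquad (X+\Delta)V'\subseteq V'.$$
The group $\mathrm{GL}_m(R_t)$ acts on pairs by $(V,V')\mapsto(QV,QV')$. A family of pairs has *density at most $\eta$* if it contains at most a fraction $\eta$ of every orbit.

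Let $Y$ be an endomorphism of a group isomorphic to $R_T^d$, and let $\mathbf x$ be an element of that group. We write $\iota(Y,\mathbf x)$ for the index of the *reachable subgroup*, the one generated by $\mathbf x,Y\mathbf x,Y^2\mathbf x,\dots$ We call $Y$ *degenerate* if $\iota(Y,\mathbf x)>K$ for more than half of all $\mathbf x$.

**Lemma 7.** *Let $1\le t\le T$, and let $X$ be uniform in $R_t^{m\times m}$.*

*i) If a family of pairs of level $t$ has density at most $\eta$, then the expected number of its members that $X$ fits is at most $\eta\Theta$.*

*ii) The expected number of subgroups of $\mathbb T_t$ that are isomorphic to $R_t^d$ and invariant under $X$ is at most $\Theta$.*

*iii) A uniform endomorphism of $R_T^d$ is degenerate with probability at most $2\Theta/K$.*

The proof is in the Appendix.

### C. Excluding a common factor

**Proposition 8.** *The probability that $\chi_M$ and $\chi_{M+\Delta}$ have a common monic irreducible factor in $\mathbb Z[z]$ of degree at most $\varepsilon m$ is at most $2^{-m/1300}$.*

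*Proof.* Fix $d$, and suppose that $D$ is such a factor of degree $d$. A nonzero rational vector in $\ker D(M)$ generates an $M$-invariant subspace of $\mathbb Q^m$ of dimension $d$, on which $M$ has characteristic polynomial $D$. The integer points of this subspace form an $M$-invariant direct summand $\Lambda$ of $\mathbb Z^m$. Construct $\Lambda'$ from $M+\Delta$ in the same way.

Let $V_t,V'_t$ be the images of $2^{-t}\Lambda$ and $2^{-t}\Lambda'$ in $\mathbb T_t$, and put $U_t=V_t+V'_t$. For $1\le t\le T$, the matrix $M$ fits $(V_t,V_t')$. The restrictions $M|_{V_t}$ and $(M+\Delta)|_{V_t'}$ both have characteristic polynomial $D$ modulo $2^t$. Moreover,
$$U_0=0,\qquad 2U_t=U_{t-1},\qquad |U_t|\le2^{2dT}\le2^{m/50}.$$

We claim that $M$ fits some pair $(V,V')$ of level $t\le T$ such that $2(V+V')$ is spread and, with $W=V\cap V'$, one of the following holds:

(a) $V+V'$ is not spread;

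(b) $t=T$, $|W|\ge K$ and $\Delta W=0$;

(c) $t=T$ and $(M+\Delta)|_{V'}$ is degenerate;

(d) $t=T$, $|W|<K$, and $(M+\Delta)|_{V'}$ is not degenerate and has the same characteristic polynomial as $M|_V$.

If some $U_t$ with $t\le T$ is not spread, the smallest such $t$ gives (a). Otherwise take $t=T$. For $\mathbf w\in W$, the vector
$$\Delta\mathbf w=(M+\Delta)\mathbf w-M\mathbf w$$
lies in the spread group $U_T$ and has at most $\gamma m$ nonzero entries. By (S1) it is zero. Hence one of (b), (c), (d) holds, which proves the claim.

We bound the probability of each case by a union bound. Lemma 6 applies to every term, so we may replace $M$ by a uniform matrix $X$ at the cost of a factor 2. After this replacement we drop the requirement that $2(V+V')$ be spread.

*Case (a).* The group $\mathrm{GL}_m(R_t)$ is transitive on the vectors of any given order. By (S2), the family in (a) has density at most
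$$2^{m/50}\cdot2me^{-m/8}\le2^{-m/10}.$$
By Lemma 7 i), summed over $t$, this case has probability at most $2T\Theta\,2^{-m/10}$.

*Case (b).* Let $\mathbf b^\top$ be a row of $\Delta$ with an odd entry. For $Q$ uniform in $\mathrm{GL}_m(R_T)$, the row $\mathbf b^\top Q$ is uniform among the rows with an odd entry, and these are at least half of all rows. A completely uniform row annihilates $W$ with probability $1/|W|$. Therefore
$$\mathbb P(\Delta QW=0)\le2/|W|.$$
The family in (b) has density at most $2/K$, and this case has probability at most $4\Theta/K$.

*Case (c).* Here we sum over $V'$ alone and apply Lemma 6 with $U=V'$. The matrix $X+\Delta$ is uniform. Conditionally on its preserving the direct summand $V'$, its restriction to $V'$ is a uniform endomorphism. By Lemma 7 ii) and iii), this case has probability at most $4\Theta^2/K$.

*Case (d).* We use a pole placement argument over $R_T$. Fix a pair with $|W|<K$, condition on the event that $X$ fits it, and put $Y=(X+\Delta)|_{V'}$. Fix also $\mathbf x\in V'$.

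Let $\beta:\mathbb T_T\to R_T$ be a uniformly random homomorphism vanishing on $V$, independent of $X$. Replace $X$ by $X+\mathbf x\beta$. This preserves the conditional law of $X$ and leaves $X|_V$ unchanged. It changes $Y$ by a state feedback, so it also leaves the reachable subgroup of $(Y,\mathbf x)$ unchanged.

The restriction $\beta|_{V'}$ is uniform on $\operatorname{Hom}(V'/W,R_T)$, which has $2^{dT}/|W|>K^2$ elements. By (1), the new characteristic polynomial on $V'$ is
$$\chi_Y(z)-\beta\big(\operatorname{adj}(zI-Y)\mathbf x\big).$$
The coefficients of $\operatorname{adj}(zI-Y)$ are monic polynomials in $Y$ of degrees $0,\dots,d-1$. By the Cayley–Hamilton theorem, the coefficients of $\operatorname{adj}(zI-Y)\mathbf x$ therefore generate the reachable subgroup. Two restrictions $\beta|_{V'}$ give the same polynomial only if they agree on that subgroup. Thus at most $\iota(Y,\mathbf x)$ of them give any prescribed polynomial. It follows that
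$$\mathbb P\big(\chi_Y=\chi_{X|_V},\ \iota(Y,\mathbf x)\le K\ \big|\ X\text{ fits }(V,V')\big)\le 1/K .$$

If $Y$ is not degenerate, at least half of all $\mathbf x$ satisfy $\iota(Y,\mathbf x)\le K$. Averaging over $\mathbf x$ shows that (d) has conditional probability at most $2/K$. By Lemma 7 i) with $\eta=1$, this case has probability at most $4\Theta/K$.

By (5), the four cases together have probability at most
$$2T\Theta\,2^{-m/10}+12\,\Theta^2/K=O(2^{-m/1200}),$$
uniformly in $d$. Summing over $d\le\varepsilon m$ completes the proof. ∎

*Proof of Theorem 2.* By Propositions 5 and 8, the probability of a common eigenvalue is at most $2^{-3\gamma m}+2^{-m/1300}\le2^{-\gamma m}$. ∎

## VI. How many disconnections can be identified

### A. Observation of a single agent

*Proof of Theorem 1.* Let $k=\lfloor cN/\log N\rfloor$, and let $\mathfrak F$ be the family of all sets of at most $k$ ordered pairs of distinct nodes. This family does not depend on the graph. It contains every fault set in the statement, and
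$$|\mathfrak F|\le N^{2k}\le2^{2cN}.$$
The matrix $\mathcal L_F$ is defined for every $F\in\mathfrak F$, so we do not need to condition on $F\subseteq\mathcal E$.

i) The number of paths of length two from one given node to another is binomial with parameters $N-2$ and $1/4$. By Hoeffding's inequality, all these numbers are at least $(N-2)/8$, except with probability $N^2e^{-(N-2)/32}$. For given endpoints these paths are edge-disjoint, so one of them survives any $k$ disconnections.

ii) Fix distinct $F,F'\in\mathfrak F$. The matrix $\mathcal L_{F'}-\mathcal L_F$ is deterministic and has at most $2k\le\gamma m$ nonzero rows. Choose $s$ to index a zero row. Then $\Delta=(\mathcal L_{F'}-\mathcal L_F)^{(s)}$ is obtained by deleting row and column $s$.

Some row of $\mathcal L_{F'}-\mathcal L_F$ has an entry $\pm1$. That row sums to zero, so it has at least two odd entries, and one of them survives in $\Delta$. Condition on row $s$ of $\mathcal L$ and apply Theorem 2. Statement ii) fails for this pair with probability at most $2^{-\gamma m}$.

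iii) Fix $F\in\mathfrak F$ and any node $s$. Put $M=\mathcal L_F^{(s)}$, and let $\mathbf b^\top$ be row $s$ of $\mathcal L_F$ with its diagonal entry removed. This row is uniform modulo 2, so it has an odd entry except with probability $2^{-m}$. Condition on such a row.

If iii) fails, the PBH test gives $\mathbf v\ne0$ with $\mathcal L_F\mathbf v=\lambda\mathbf v$ and $v_s=0$. Deleting entry $s$ of $\mathbf v$ gives a vector $\mathbf u\ne0$ such that
$$M\mathbf u=\lambda\mathbf u,\qquad \mathbf b^\top\mathbf u=\lambda v_s=0 .$$
Hence $\lambda$ is a common eigenvalue of $M$ and $M+\mathbf e_1\mathbf b^\top$. By Theorem 2, this has conditional probability at most $2^{-\gamma m}$.

Since $\gamma=10c$, the total failure probability is at most
$$N^2e^{-(N-2)/32}+2^{4cN-\gamma m}+N2^{2cN}(2^{-m}+2^{-\gamma m})\le2^{-cN}$$
for large $N$. Finally, iv) follows from i)–iii) by Proposition 4. ∎

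**Remark 9.** The proof only uses that $\mathfrak F$ is chosen independently of the graph, has at most $2^{2cN}$ members, and consists of sets of size at most $cN$. In particular, if $\lfloor cN\rfloor$ potential links are declared vulnerable in advance, then with the same probability one agent identifies every combination of failures among them.

### B. A limit that holds even when the whole state is available

**Proposition 10.** *Under Assumption 1, with probability $1-o(1)$ there are two distinct fault sets of size at most $N/2+N^{2/3}$ that leave the graph strongly connected and are not discernible, even from the full state.*

*Proof.* Let $F$ consist of the following edges:

- the edges between nodes 1 and 2;
- for each node $i\ge3$ that receives from exactly one of the nodes 1 and 2, the edge from that node to $i$;
- just enough further edges entering node 1, or entering node 2, to give these two nodes the same in-degree $\lambda$.

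The size of the second group is binomial with parameters $N-2$ and $1/2$. The size of the third is the absolute difference of two such variables. By Hoeffding's inequality, $|F|+1\le N/2+N^{2/3}$ with probability $1-o(1)$.

Let $F'$ be $F$ together with one edge inside $[3,N]$. With probability $1-o(1)$, the subgraph on $[3,N]$ remains strongly connected after any one disconnection, $\lambda>0$, and nodes 1 and 2 have a common out-neighbor. Both faulty graphs are then strongly connected.

The vector $\mathbf v=\mathbf e_1-\mathbf e_2$ satisfies $\mathcal L_F\mathbf v=\mathcal L_{F'}\mathbf v=\lambda\mathbf v$. For $\xi\ne0$ the state $\mathbf v\otimes\xi$ is not synchronized, and in both networks it generates the trajectory $\mathbf v\otimes(\Phi-\kappa\lambda\Gamma H)^t\xi$. ∎

Theorem 1 and Proposition 10 together show that, for almost every digraph and every agent $s$,
$$\Big\lfloor\frac{cN}{\log N}\Big\rfloor\le k^*(\mathcal G,\{s\})\le k^*(\mathcal G,[1,N])\le\Big(\frac12+o(1)\Big)N .$$

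## VII. Conclusions

In almost every unweighted digraph, exact measurements of any one agent identify up to $cN/\log N$ simultaneous disconnections from every non-synchronized state. Measuring all the agents increases the number of identifiable disconnections by at most a factor $O(\log N)$.

We have not closed this logarithmic gap. The proof also uses that the edges are independent fair bits, so it does not cover undirected graphs or other edge densities. The separation of the spectra is exact, and we prove no robustness to noise. Finally, the bank of residuals in Section III has polynomial size only for a bounded number of faults. An efficient procedure for the full range of Theorem 1 remains to be found.

## Appendix: Proof of the counting lemma

**An orbit estimate.** Consider one or more subgroups of a free $R_t$-module $E$ of finite rank. Let $\mathcal A$ be the ring of endomorphisms of $E$ that preserve each of them, and let $\mathcal O$ be their joint orbit under $\mathrm{GL}(E)$. Let $\ell$ be the composition length of $E[2]=\{\mathbf u\in E:2\mathbf u=0\}$ as an $\mathcal A$-module. We claim that
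$$|\mathcal O|\cdot\frac{|\mathcal A|}{|\operatorname{End}(E)|}\le4^{\ell}. \tag{6}$$

The stabilizer is $\mathcal A\cap\mathrm{GL}(E)$, so the left side is at most $|\mathcal A|/|\mathcal A\cap\mathrm{GL}(E)|$. An element of $\mathcal A$ is invertible exactly when it is invertible on $E[2]$, that is, on every composition factor of $E[2]$.

By Wedderburn's theorems, the image of $\mathcal A$ acting on the direct sum of these factors is a product of at most $\ell$ full matrix rings over finite fields. In each such ring the proportion of invertible elements is at least $\prod_{j\ge1}(1-2^{-j})>1/4$. This proves (6).

*Proof of Lemma 7.* i) We first show that every pair of level $t$ has the form
$$V=\langle\mathbf v_j:j\le d\rangle,\qquad V'=\langle\mathbf v_j+2^{c_j}\mathbf f_j:j\le d\rangle,\qquad c_j\in[0,t], \tag{7}$$
for some basis $\mathbf v_1,\dots,\mathbf v_d,\mathbf f_1,\dots,\mathbf f_{m-d}$ of $\mathbb T_t$.

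Choose a complement of $V$, and put the projection of $V'$ to this complement in Smith form. We obtain a basis $(\mathbf f_j)$ of the complement and a basis $(\mathbf w_j+2^{c_j}\mathbf f_j)_{j\le d}$ of $V'$, with $\mathbf w_j\in V$. Since $V'$ is a direct summand, the vectors $\mathbf w_j$ with $c_j>0$ are independent modulo $2\mathbb T_t$. Hence $V$ has a basis $(\mathbf v_j)$ with $\mathbf v_j=\mathbf w_j$ whenever $c_j>0$. For $c_j=0$, replace $\mathbf f_j$ by $\mathbf f_j+\mathbf w_j-\mathbf v_j$. This gives (7). In particular, there are at most $(t+1)^d$ orbits of pairs.

Let $\mathcal A$ be the ring preserving $V$ and $V'$. It preserves $S=(V+V')\cap\mathbb T_1$, which has dimension at most $2d$ over $\mathbb F_2$. Let $P$ be the direct summand generated by all the $\mathbf v_j$ and by those $\mathbf f_j$, $j\le d$, with $c_j<t$. Then $V+V'\subseteq P$ and $P\cap\mathbb T_1=S$.

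Every endomorphism vanishing on $P$ belongs to $\mathcal A$. Such endomorphisms can send any vector of $\mathbb T_1\setminus S$ to any vector of $\mathbb T_1$. Thus $\mathbb T_1/S$ is a simple $\mathcal A$-module, and $\ell\le2d+1$.

For any $\Delta$, the set of matrices that fit $(V,V')$ is either empty or a coset of $\mathcal A$. By (6), each orbit contributes at most $\eta\,4^{2d+1}$ to the expectation. Summing over the orbits proves i).

ii) The argument for i) is also valid for $\Delta=0$. Apply it to the pairs with $V=V'$, taking $\eta=1$.

iii) By the Smith form, the subgroups of $R_T^d$ fall into at most $(T+1)^d$ orbits, and $\ell\le d$ for each of them. By (6), a uniform endomorphism $Y$ has on average at most $4^d(T+1)^d\le\Theta$ invariant subgroups.

If $\iota(Y,\mathbf x)>K$, then $\mathbf x$ lies in an invariant subgroup of index greater than $K$. For $\mathbf x$ uniform and independent of $Y$, it follows that $\mathbb P(\iota(Y,\mathbf x)>K)\le\Theta/K$. Markov's inequality now gives iii). ∎
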